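\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Computing the flat distance on $\mathbb{R}$ in time $O(n\log n)$:\\
a proof by a single exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jab{\l}o\'nski and Marciniak-Czochra showed that the flat (bounded Lipschitz)
distance between two discrete measures on $\mathbb R$ with $n$ atoms can be
computed in $O(n\log n)$ operations. We give a short proof of this theorem.
The increments of a test function are confined to a box, and the box is cut
down until the bound $|f|\le 1$ holds automatically. One exchange argument
shows that an optimal test function survives each cut. The proof needs no
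value functions, no duality and no augmented search trees. It covers arbitrary
real positions and masses, uses linear memory, and produces an optimal test
function.
\end{abstract}

\section{Introduction}

Models of structured populations describe the state of a system by a measure
whose mass changes in time. Their stability is naturally expressed in the flat
metric \cite{GLMC}, which stays finite for measures of different masses. To
measure the error of a particle method for such a model, one has to evaluate
this metric on large sums of Dirac deltas. Jab{\l}o\'nski and
Marciniak-Czochra \cite{JMC} showed that on the real line $O(n\log n)$
operations suffice for $n$ deltas. Their proof uses dynamic programming. It
shows that a sequence of value functions is concave and piecewise linear,
determines how the graphs change from step to step, and encodes the graphs in a
search tree with relative coordinates.

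The same bound can be derived from work in optimization. Tseng and Luo
\cite{TL} evaluate general recursions on convex piecewise linear functions; see
\cite{Girard} for a recent account, and \cite{SYK,PO} for related methods in
unbalanced transport and matching. Competitive programmers know this technique
as the slope trick. Its lightest published form that we know is the one of
Kolmogorov, Pock and Rol\'inek \cite[Section~4.2]{KPR}, which keeps the
breakpoints in a double-ended priority queue and applies to the flat distance
through linear programming duality. A second line of work concerns resource
allocation with bounds on partial sums. Ahuja and Hochbaum \cite{AH} treat
linear costs by network flows and dynamic trees. Vidal, Gribel and Jaillet
\cite{VGJ} replace the bounds on partial sums by bounds on single variables,
and Schoot Uiterkamp, Hurink and Gerards \cite{SHG} make this replacement from
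left to right for quadratic costs. Both of these papers justify it by a
monotonicity theorem for the solutions of a parametric family of subproblems.

The contribution of this paper is a simpler proof of the theorem of \cite{JMC}.
The idea of replacing partial sums by a box comes from \cite{VGJ,SHG}, and the
resulting queue operations are essentially those of \cite{KPR}. We observe that
the exchange argument for the fractional knapsack problem \cite{Dantzig} is
enough to justify them, if it is applied to an optimum of the \emph{whole}
problem lying in the current box. An exchange between two of the first $m$
variables respects the earlier constraints because it stays in the box, and it
respects the others because it preserves the sum. No subproblem has to be
solved or even defined.

Section~\ref{sec:metric} recalls the flat metric and writes it in terms of
increments. Section~\ref{sec:alg} contains the algorithm with its proof, the
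pseudocode and the complexity bound, Theorem~\ref{thm:main}. It ends with a
comparison with the earlier proofs. The only results used without proof are the
textbook costs of sorting and of operations on an ordered set.

\section{Flat metric on the space of Radon measures}\label{sec:metric}

\begin{definition}
A test function is a function $f:\mathbb R\to[-1,1]$ with
$\operatorname{Lip}(f)\le 1$. The flat distance between finite Radon measures
$\mu$ and $\nu$ on $\mathbb R$ is
\[
F(\mu,\nu)=\sup\left\{\left|\int_{\mathbb R} f\,d(\mu-\nu)\right| :
f \text{ is a test function}\right\}.
\]
\end{definition}

\subsection{Reduction to discrete measures}

The theorem concerns discrete measures. Other measures are handled by the usual
approximation, as in \cite{JMC}. If $\mu$ and $\nu$ are supported on an
interval of length $K$, divide it into $n$ equal cells and move the mass of each
cell to its midpoint. The integral of any test function against $\mu-\nu$, and
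hence $F(\mu,\nu)$, changes by at most $K(\|\mu\|+\|\nu\|)/(2n)$, where
$\|\cdot\|$ is the total variation. In the rest of the paper
\begin{equation}\label{eq:input}
\mu-\nu=\sum_{k=1}^n a_k\delta_{x_k},\qquad
x_1\le\dots\le x_n,\qquad a_k\in\mathbb R .
\end{equation}

\subsection{Representation by increments}

Put
\[
d_1=1,\qquad d_k=x_k-x_{k-1}\quad(k\ge2),\qquad s_k=a_k+\dots+a_n .
\]
To a test function $f$ assign the vector $g\in\mathbb R^n$ with $g_1=f(x_1)$
and $g_k=f(x_k)-f(x_{k-1})$ for $k\ge 2$. It lies in the box
$B_0=\prod_{k=1}^n[-d_k,d_k]$, and for $k=1,\dots,n$ it satisfies
\begin{equation}
-1\le g_1+\dots+g_k\le 1. \tag{$C_k$}
\end{equation}
Let $P$ be the set of points of $B_0$ that satisfy $(C_1),\dots,(C_n)$. Every
$g\in P$ comes from a test function: set $f(x_k)=g_1+\dots+g_k$, interpolate
linearly, and extend by constants outside $[x_1,x_n]$. Repeated positions cause
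no conflict, since $d_k=0$ forces $g_k=0$. Moreover,
\[
\int_{\mathbb R} f\,d(\mu-\nu)=\sum_{k=1}^n a_k(g_1+\dots+g_k)
=\sum_{k=1}^n s_kg_k=s\cdot g .
\]
The set $P$ is compact, contains $0$, and satisfies $P=-P$. Hence
\begin{equation}\label{eq:lp}
F(\mu,\nu)=\max_{g\in P}\ s\cdot g .
\end{equation}
We call $g\in P$ \emph{optimal} if it attains this maximum.

\section{Computing the flat distance}\label{sec:alg}

\subsection{The algorithm}

On a box, a linear function can be maximized one coordinate at a time. We
therefore shrink $B_0$ to a box that lies inside $P$ and still contains an
optimal vector. For a box $B=\prod_{k=1}^n[l_k,u_k]$, call the index $k$
\emph{free} if $l_k<u_k$.

\begin{lemma}\label{lem:cut}
Suppose that a box $B\subseteq B_0$ contains an optimal vector, and that all
points of $B$ satisfy $(C_k)$ for every $k<m$. Then each of the following cuts
is well defined and leaves an optimal vector in the box.
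\begin{enumerate}
\item[(a)] If $r=-1-(l_1+\dots+l_m)>0$, choose among the free indices $i\le m$
one with the largest $s_i$, and increase $l_i$ by $e=\min(r,u_i-l_i)$.
\item[(b)] If $r=(u_1+\dots+u_m)-1>0$, choose among the free indices $i\le m$
one with the smallest $s_i$, and decrease $u_i$ by $e=\min(r,u_i-l_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider (a). By $(C_m)$, every optimal $g\in B$ satisfies
\begin{equation}\label{eq:slack}
\sum_{k=1}^m (g_k-l_k)\ge r>0 .
\end{equation}
In particular some index $k\le m$ is free, so $i$ exists. The optimal vectors in
$B$ form a compact set. Take one with $g_i$ as large as possible, and suppose
that $g_i<l_i+e$. Then $g_i<u_i$ and $g_i-l_i<r$. By \eqref{eq:slack} there is
$j\le m$, $j\ne i$, with $g_j>l_j$. This index is free, so $s_j\le s_i$.

Increase $g_i$ and decrease $g_j$ by the same small $t>0$. The new vector lies
in $B$, so it satisfies $(C_k)$ for $k<m$. It satisfies $(C_k)$ for $k\ge m$
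because those sums have not changed. The value of $s\cdot g$ has changed by
$t(s_i-s_j)\ge0$. Thus the new vector is optimal and has a larger $i$-th
coordinate, a contradiction. Hence $g_i\ge l_i+e$, and $g$ survives the cut.

Since $P=-P$, part (b) is part (a) applied to $-s$ and $-B$.
\end{proof}

The algorithm starts from $B=B_0$. In round $m=1,\dots,n$ it makes cuts of type
(a) as long as they apply, and then cuts of type (b) as long as they apply.

\begin{lemma}\label{lem:sweep}
The algorithm makes at most $3n$ cuts, and its final box satisfies
\begin{equation}\label{eq:formula}
F(\mu,\nu)=\sum_{k=1}^n\max(s_kl_k,\;s_ku_k).
\end{equation}
\end{lemma}

\begin{proof}
After a cut with $e=u_i-l_i$ the index $i$ is never free again, so there are at
most $n$ such cuts. Any other cut has $e=r$ and is the last of its type in its
round, so there are at most $2n$ of those.

Round $m$ ends with $l_1+\dots+l_m\ge-1$ and $u_1+\dots+u_m\le1$. Thus $(C_m)$
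holds on the whole box, and it continues to hold as the box shrinks. By
induction, Lemma~\ref{lem:cut} applies to every cut. The final box therefore
lies in $P$ and contains an optimal vector. By \eqref{eq:lp}, $F(\mu,\nu)$ is
the maximum of $s\cdot g$ over this box, which is \eqref{eq:formula}.
\end{proof}

For example, let $\mu=2\delta_0$ and $\nu=3\delta_y$ with $y>0$, and put
$h=\min(y,2)$. Here $s=(-1,-3)$ and $B_0=[-1,1]\times[-y,y]$. Round $2$ cuts
this box down to $[h-1,1]\times[-h,0]$, so $F(\mu,\nu)=(1-h)+3h=1+2\min(y,2)$.

\subsection{Pseudocode}

During round $m$ the variables $L$ and $U$ hold the sums $l_1+\dots+l_m$ and
$u_1+\dots+u_m$, and $Q$ holds the free indices $k\le m$. The two inner loops
are the cuts (a) and (b).

\begin{tabbing}
\qquad\=\qquad\=\qquad\=\qquad\=\kill
\>\textbf{Input:} positions $x_1\le\dots\le x_n$ and masses $a_1,\dots,a_n$\\[3pt]
\>\textsc{Flat-Distance-By-Cuts}\\
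\>compute $d_k$ and $s_k$, and set $(l_k,u_k)\gets(-d_k,d_k)$, for all $k$\\
\>$L\gets0$;\quad $U\gets0$;\quad $Q\gets\emptyset$\\
\>\textbf{for} $m\gets1$ \textbf{to} $n$ \textbf{do}\\
\>\>$L\gets L-d_m$;\quad $U\gets U+d_m$\\
\>\>\textbf{if} $d_m>0$ \textbf{then} insert $m$ into $Q$\\
\>\>\textbf{while} $L<-1$ \textbf{do}\\
\>\>\>$i\gets$ an element of $Q$ with the largest $s_i$\\
\>\>\>$e\gets\min(-1-L,\;u_i-l_i)$;\quad $l_i\gets l_i+e$;\quad $L\gets L+e$\\
\>\>\>\textbf{if} $l_i=u_i$ \textbf{then} delete $i$ from $Q$\\
\>\>\textbf{while} $U>1$ \textbf{do}\\
\>\>\>$i\gets$ an element of $Q$ with the smallest $s_i$\\
\>\>\>$e\gets\min(U-1,\;u_i-l_i)$;\quad $u_i\gets u_i-e$;\quad $U\gets U-e$\\
\>\>\>\textbf{if} $l_i=u_i$ \textbf{then} delete $i$ from $Q$\\
\>\textbf{return} $\sum_{k=1}^n\max(s_kl_k,\;s_ku_k)$
\end{tabbing}

\subsection{Complexity of the algorithm}

As in \cite{JMC}, an arithmetic operation or a comparison of real numbers has
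unit cost.

\begin{theorem}\label{thm:main}
Let $\mu-\nu=\sum_{k=1}^n a_k\delta_{x_k}$ with arbitrary real $a_k$ and $x_k$.
Then $F(\mu,\nu)$, together with a test function attaining it, can be computed
exactly in $O(n\log n)$ operations in the worst case, using $O(n)$ memory.
\end{theorem}

\begin{proof}
Sort the positions in $O(n\log n)$ operations to obtain \eqref{eq:input}, and
run the algorithm. By Lemma~\ref{lem:sweep} it returns $F(\mu,\nu)$, and its
inner loops are executed at most $3n$ times in total. It therefore uses $O(n)$
operations on $Q$ and $O(n)$ other operations. Order $Q$ lexicographically by
the keys $(s_k,k)$, which never change. A standard balanced search tree on at
most $n$ keys takes $O(n)$ memory and supports insertion, deletion, minimum and
maximum in $O(\log n)$ operations each \cite[Chapter~13]{CLRS}. This gives both
bounds.

Finally, take $g_k=u_k$ if $s_k\ge0$ and $g_k=l_k$ otherwise. This corner of the
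final box is optimal, and interpolating its partial sums gives the test
function.
\end{proof}

If $Q$ is kept in a plain array, the same count gives $O(n^2)$ operations, the
other bound proved for the flat distance in \cite{JMC}.

\subsection{Comparison with earlier proofs}

Table~\ref{tab} lists what the closest earlier arguments have to establish in
order to give the $O(n\log n)$ bound. It compares proofs only, and we make no
claim about running times in practice.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.8cm}
|>{\raggedright\arraybackslash}p{6cm}
|>{\raggedright\arraybackslash}p{5.2cm}|}
\hline
Approach & Correctness rests on & The time bound rests on\\
\hline
Value functions \cite{JMC} &
A recursion for the value functions, their concavity, and a description of
each new graph in terms of the previous one &
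A search tree with relative positions and a slope offset, and the update of a
boundary value as the graph is clipped\\
\hline
Message passing \cite{KPR} &
Linear programming duality, a recursion for convex messages, a clipping rule
for their subgradients, and a backward pass &
A double-ended priority queue of breakpoints\\
\hline
Nested resource allocation \cite{VGJ,SHG} &
Monotone dependence of the solutions of subproblems on the total resource &
Divide and conquer with linear-time subroutines \cite{VGJ}; for quadratic
costs, queues tracking Lagrange multipliers \cite{SHG}\\
\hline
This paper &
One exchange between two coordinates (Lemma~\ref{lem:cut}) &
At most $3n$ cuts, and an ordered set with fixed keys\\
\hline
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

The nearest algorithm is that of \cite{KPR}, applied to the dual of
\eqref{eq:lp},
\[
\min_{y\in\mathbb R^n}\ \sum_{k=1}^n\bigl(d_k|s_k-y_k|+|y_k-y_{k+1}|\bigr),
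\qquad y_{n+1}=0 .
\]
Our keys $s_k$ correspond to the breakpoints of its messages, and our widths
$u_k-l_k$ to the jumps in slope. In that approach, as in \cite{JMC}, the stored
numbers describe a function. One must derive a recursion for the function,
show that the updates implement it, and then recover the optimum. Here the
stored numbers are bounds on the unknowns themselves. It is enough to check that
an optimum stays between them, and both the distance and the test function are
read off the final box.

\end{document}
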